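# Margins, Curvature, and Fast Rates for Oracle-Efficient Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid online learning, covariates come from an unknown distribution and labels are chosen by an adversary. For curved losses, aggregation over a cover of the class gives polylogarithmic regret, but the known bounds for learners that reach a general class through an optimization oracle are of order $\sqrt T$ or worse. We give an oracle-efficient algorithm with regret $d^2\,\mathrm{polylog}(T)$ for every class of pseudo-dimension $d$ and every Lipschitz, strongly convex loss. The class need not be convex, no unlabeled data are required, and the adversary may see all covariates in advance. The proof rests on a margin inequality for perturbed leaders, which one additional oracle call can certify. As an application, we obtain fast rates for oracle-efficient classification with abstention.

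## 1 Introduction

How much of online learning can be reduced to empirical risk minimization? When the covariates are adversarial, no efficient reduction exists in general (Hazan and Koren, 2016). The *hybrid* model of Lazaric and Munos (2009) removes this obstacle by drawing the covariates independently from an unknown distribution, while leaving the labels adversarial. For classification, oracle-efficient learners in this model now attain regret of order $\sqrt T$, up to logarithms (Voitovych et al., 2026).

For regression, $\sqrt T$ is far from the statistical limit. Curvature of the loss permits polylogarithmic regret, obtained by aggregating over a cover whose size is exponential in the dimension (Wu et al., 2023). We ask whether this *fast rate* survives when the class is available only through an oracle.

We show that it does. The difficulty is that the learner's only information about the distribution is a sample which the adversary has also seen. We therefore use randomness of the covariates only to verify a deterministic condition, under which regret is small for all labels. The paper has three main results.

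1. We prove that a suitably perturbed leader in an arbitrary class satisfies a *margin inequality*: it beats each competitor by an amount proportional to their distance. A second oracle call checks the inequality.

2. We introduce the *certified leader* algorithm, which follows a leader for as long as its margin guarantees that it remains nearly optimal. Its regret for linear rewards is localized around any chosen member of the class.

3. We show that curvature of the loss pays for this localization. This gives polylogarithmic regret for all exchangeable covariate sequences, even when labels depend on future covariates. For finite classes, the distribution may also drift adaptively within bounded density ratios.

For the square loss and a $[0,1]$-valued class of pseudo-dimension $d$, the expected regret is
$$O(d^2\ln^5T), \tag{1}$$
using $O(\ln^2T)$ oracle calls per round. For binary-valued classes the oracle is ordinary least squares. For real-valued classes it is weighted empirical risk minimization over the subgraphs of the class.

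### 1.1 Relation to Prior Work

When the learner can sample from the covariate distribution, or from the base measure of a smoothed adversary, oracle-efficient methods attain $\sqrt T$-type regret (Rakhlin et al., 2012; Block et al., 2022; Haghtalab et al., 2022). A gap between logarithmic minimax regret and polynomial oracle-efficient regret appears already in that setting (Bhatt et al., 2023).

For an unknown distribution, Wu et al. (2024) obtained regret of order $T^{3/4}$ for VC classes, and Okoroafor et al. (2026) obtained Rademacher-type bounds against a constrained adversary. Buzaglo and Hazan (2026) and Voitovych et al. (2026) study unconstrained labels. The latter prove the bound $O(d\sqrt T\ln^2T)$ for classification and also treat smoothed covariates and real-valued losses. Chen and Yu (2026) give $\sqrt T$-type bounds for smoothed regression. To our knowledge, no oracle-efficient bound below $\sqrt T$ was known for general classes with adversarial labels and an unknown distribution. Without computational constraints, Wu et al. (2023) obtain $O(d\ln^2T)$ for VC classes and mixable losses.

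Several of our tools have precedents. Perturbed leaders, including lazy versions, were analyzed by Kalai and Vempala (2005). Proposition 3 is related to isolation lemmas (Mulmuley et al., 1987; Beier and Vöcking, 2006) and to the Gaussian stability analysis of Block et al. (2022). Lemma 2 is the finite-class offset bound of Rakhlin and Sridharan (2014) and Liang et al. (2015). Lemma 8 passes a curvature term to a non-convex class through the triangle inequality, as Vijaykumar (2021) does for the star algorithm of Audibert (2007). Recentering to exploit strong convexity appears in Hazan and Kale (2014) and Cutkosky and Orabona (2018). Finally, our increasing penalty plays the role of the correction term of Steinhardt and Liang (2014).

## 2 Margins for perturbed leaders

Write $|b|$ for the $\ell_1$ norm, so that $|b-v|$ is the Hamming distance between binary vectors. Fix a non-empty set $B\subset\{0,1\}^k$.

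**Definition 1.** A function $W:B\to\mathbb R$ has *margin $\epsilon$ at* $v\in B$ if
$$W(v)-W(b)\ge\epsilon|b-v|\qquad\text{for all }b\in B.$$

An arbitrary function has no positive margin, since distant points may tie. We will see that a random perturbation creates one. Let $\sigma,\lambda>0$ and $K\ge\max\{2,\ln(\#B+1)\}$. Let $g$ be a standard Gaussian vector in $\mathbb R^k$, and let $\zeta$ be an independent standard exponential variable.

**Lemma 2.** *The variable $Z=\max_{b\in B\cup\{0\}}\{\sigma\langle g,b\rangle-\lambda|b|\}$ satisfies $\mathbb EZ\le\sigma^2K/(2\lambda)$.*

*Proof.* Put $\eta=2\lambda/\sigma^2$. Each binary $b$ has $\mathbb E\exp\{\eta(\sigma\langle g,b\rangle-\lambda|b|)\}=1$. Hence $e^{\eta\mathbb EZ}\le\mathbb Ee^{\eta Z}\le\#B+1$. ∎

**Proposition 3.** *Let $\theta:B\to\mathbb R$ be arbitrary, and let $\hat b$ be the almost surely unique maximizer of*
$$W(b)=\theta(b)+\sigma\langle g,b\rangle-\lambda\zeta|b|.$$
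*Then, for every $\epsilon>0$,*
$$\mathbb P\big(W\text{ does not have margin }\epsilon\text{ at }\hat b\big)\le\epsilon\left(\frac{3\lambda}{\sigma^2}\,\mathbb E|\hat b|+\frac{2K}{\lambda}\right).$$

*Proof.* For $v\in B$, let $A_v\subset\mathbb R^k\times(0,\infty)$ be the set of $(g,\zeta)$ for which $v$ is the unique maximizer. Translating $(g,\zeta)$ by $u_v=(2\epsilon v/\sigma,\ \epsilon/\lambda)$ changes $W(b)$ by
$$2\epsilon\langle v,b\rangle-\epsilon|b|=\epsilon|v|-\epsilon|b-v|.$$
Thus $A_v+u_v\subset A_v$, and $W$ has margin $\epsilon$ at $v$ on $A_v+u_v$. These sets are disjoint. By a change of variables, their total probability is
$$\sum_{v\in B}\mathbb E\left[\mathbf 1_{A_v}\exp\left(-\frac{2\epsilon}{\sigma}\langle g,v\rangle-\frac{2\epsilon^2}{\sigma^2}|v|-\frac\epsilon\lambda\right)\right]=\mathbb Ee^{-X-Y^2},$$
where $X=2\epsilon\langle g,\hat b\rangle/\sigma+\epsilon/\lambda$ and $Y=\epsilon(2|\hat b|)^{1/2}/\sigma$.

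Since $1-e^{-X-Y^2}\le X_++\min\{1,Y^2\}\le X_++Y$, the failure probability is at most $\mathbb E(X_++Y)$. The definition of $Z\ge0$ and the arithmetic–geometric mean inequality give
$$X_+\le\epsilon\left(\frac{2\lambda|\hat b|+2Z}{\sigma^2}+\frac1\lambda\right),\qquad Y\le\epsilon\left(\frac{\lambda|\hat b|}{\sigma^2}+\frac1{2\lambda}\right).$$
The claim follows from Lemma 2 and $K+3/2\le2K$. ∎

**Remark.** The bound involves the size $|\hat b|$ of the leader rather than the ambient dimension $k$. This is the purpose of $\zeta$: it lowers all coordinates at once, so the Gaussian vector has to move only on the support of the leader.

## 3 From margins to regret bounds

We now turn Proposition 3 into an algorithm for linear rewards. In this section the data are deterministic.

### 3.1 Regular games

Let $n=2^\nu$ with $\nu\ge1$, and let $1\le\tau,k\le n$. A *game* consists of rewards $r_1,\dots,r_\tau\in[-1,1]$ and a set $\mathcal H$ of experts. Each expert $h$ has advice $h(1),\dots,h(\tau)$, taken from a fixed finite subset of $[0,1]$, and a *fingerprint* $b(h)\in\{0,1\}^k$. Fingerprints are available from the start. In round $t$ the advice $h(t)$ becomes available, the learner chooses $p_t\in[0,1]$, and $r_t$ is revealed.

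**Definition 4.** Let $\kappa\ge1$ and $K\ge2$. A game is *$(\kappa,K)$-regular* if there are at most $e^K-1$ distinct fingerprints, some expert has zero advice and zero fingerprint, and
$$\sum_{t\in I}|h(t)-h'(t)|\le\kappa\,\frac{\#I}{n}\,|b(h)-b(h')|+K \tag{2}$$
for all $h,h'\in\mathcal H$ and all intervals $I\subset\{1,\dots,\tau\}$.

In our application, a fingerprint records the behavior of a function on past covariates. Condition (2) then says that functions which were close in the past remain close over every future interval.

### 3.2 The certified leader

Fix $\lambda\in(0,1]$, and put $\sigma^2=48\kappa\nu K$ and $\epsilon_L=4\kappa L/n$. A *seed* consists of $(g,\zeta)$ as in Section 2 and an independent uniform element $\omega$ of $\{0,\dots,n-1\}$. The score of an expert after $a$ rounds is
$$W_a(h)=\sum_{t\le a}r_th(t)+\sigma\langle g,b(h)\rangle-\lambda\Big(1+\zeta+\frac an\Big)|b(h)|.$$
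Let $\hat h_a$ maximize $W_a$, with ties broken by a fixed rule, and write $\hat b_a=b(\hat h_a)$. Given a seed, the prediction in round $t$ is computed as follows.

---

**procedure** CertifiedLeader$(t)$. For $L=n,n/2,\dots,1$:

1. Let $a$ be the largest integer in $[1,t)$ with $a\equiv\omega\pmod L$, or $a=0$ if there is none.
2. Find $\hat h_a$.
3. Output $p_t=\hat h_a(t)$ and stop if $L=1$, or if
$$\max_{h\in\mathcal H}\big\{W_a(h)+\epsilon_L|b(h)-\hat b_a|\big\}\le W_a(\hat h_a). \tag{3}$$

---

The distance to a fixed binary vector is a sum over coordinates. Thus the maximization in (3) has the same form as the one that finds $\hat h_a$. A leader that passes this test stays nearly optimal for $L$ rounds, whatever the rewards.

**Lemma 5.** *In a $(\kappa,K)$-regular game, suppose (3) holds. Then for all $h\in\mathcal H$ and $a\le c\le\min\{a+L,\tau\}$,*
$$W_c(h)\le W_c(\hat h_a)+K-\frac{2\kappa L}{n}|b(h)-\hat b_a|.$$

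*Proof.* By (3), $W_a(h)-W_a(\hat h_a)\le-4\kappa(L/n)|b(h)-\hat b_a|$. By (2), this difference increases by at most $(\kappa+\lambda)(L/n)|b(h)-\hat b_a|+K$ between times $a$ and $c$. Finally, $\lambda\le\kappa$. ∎

For a fixed seed, the procedure divides time into intervals and follows one leader on each. Lemma 5 shows that each interval costs about $K$, while Proposition 3 bounds the expected number of intervals. That number grows with the size of the leaders, and the increasing penalty $\lambda a/n$ compensates for this growth. The resulting bound is proved in Appendix A.

**Proposition 6.** *In a $(\kappa,K)$-regular game, let $\bar p_t$ be the mean of $p_t$ over the seed. Then every $h\in\mathcal H$ satisfies*
$$\sum_{t=1}^\tau r_t\big(h(t)-\bar p_t\big)\le3\lambda|b(h)|-\frac{\lambda}{2\kappa}\sum_{t=1}^\tau\bar p_t+\frac{43\kappa\nu K^2}{\lambda}. \tag{4}$$

**Remark.** The mean $\bar p_t$ is a deterministic function of the data available in round $t$, and (4) holds for every reward sequence. It therefore holds along any realized play, however the rewards were generated.

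## 4 Localization for curved losses

### 4.1 Online setting and notation

Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$, and let $T\ge4$. In round $t$ the learner observes $x_t$, predicts $\hat y_t\in[0,1]$, and is shown a loss $\ell_t:[0,1]\to\mathbb R$. We assume that $\ell_t$ has subgradients $|\ell_t'|\le G$ satisfying
$$\ell_t(u)\ge\ell_t(y)+\ell_t'(y)(u-y)+\frac\alpha2(u-y)^2\qquad\text{for }u,y\in[0,1], \tag{5}$$
where $\alpha>0$. This forces $\alpha\le2G$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t)).$$

The covariates satisfy one of the following conditions.

- **(E)** The sequence $x_1,\dots,x_T$ is exchangeable and is drawn before play, independently of the learner's coins. The adversary may see all of it in advance. We set $\rho=1$.
- **(D)** The class is finite. The conditional law $\mu_t$ of $x_t$ given the entire past satisfies $\mu/\rho\le\mu_t\le\rho\mu$, for an unknown probability measure $\mu$ and a known $\rho\ge1$.

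Condition (E) includes i.i.d. samples from an unknown distribution and random orderings of an unknown list. The losses may depend on all earlier predictions and coins, and satisfy one of two further conditions.

- **(S)** The derivative $\ell_t'$ is $\beta$-Lipschitz, and $\ell_t$ is chosen before the learner tosses its coins in round $t$.
- **(N)** No smoothness is assumed, and $\ell_t$ may be chosen after seeing $\hat y_t$.

The *oracle* is a fixed map which takes a finite list of triples $(z_i,c_i,w_i)\in\mathcal X\times\mathbb R^2$ and returns a maximizer of
$$\sum_iw_i\mathbf 1\{f(z_i)\ge c_i\}$$
over $f\in\mathcal F$. This is weighted empirical risk minimization over subgraphs, a special case of the oracle with example-dependent losses used by Block et al. (2022). For binary-valued $\mathcal F$ we need only $c_i=1$, and the oracle is then least squares with responses $(1+w_i)/2$. We use exact real arithmetic and make the usual measurability assumptions.

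Put $J=\lceil\log_2T\rceil$, or $J=0$ if $\mathcal F$ is binary-valued, and let $\mathcal F_J=\{2^{-J}\lfloor2^Jf\rfloor:f\in\mathcal F\}$. Replacing $\mathcal F$ by $\mathcal F_J$ changes the regret by at most $G$. Any function of a rounded value is a constant plus a linear combination of $2^J$ threshold indicators. Hence one oracle call maximizes any objective $\sum_s\varphi_s(f(x_s))$ over $\mathcal F_J$.

Let $\Gamma$ be a known bound on the number of restrictions of $\mathcal F_J$ to any $T$ points. For finite classes we may take $\Gamma=\#\mathcal F$, and we always do so under (D). If $\mathcal F$ has pseudo-dimension $d\ge1$, Sauer's lemma applied to the $T2^J$ threshold indicators allows
$$\Gamma=(2T^2+1)^d. \tag{6}$$

### 4.2 Bands and anchors

The penalty in (4) is linear in the fingerprint, whereas (5) supplies a quadratic term. To reconcile them, we treat deviations of different magnitudes in separate games.

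Partition $(0,1]$ into the intervals $(0,2^{-J}]$ and $(2^{-j},2^{1-j}]$ for $1\le j\le J$. A *band* $q$ consists of one such interval $(l_q,l_q+w_q]$ and a sign $\varsigma_q\in\{-1,1\}$. There are $2(J+1)$ bands. Define
$$\phi_q(u)=\min\left\{1,\ \frac{(\varsigma_qu-l_q)_+}{w_q}\right\}.$$

**Lemma 7.** *For $u\in[-1,1]\cap2^{-J}\mathbb Z$,*
$$u=\sum_q\varsigma_qw_q\phi_q(u),\qquad\sum_qw_q^2\,\mathbf 1\{\phi_q(u)>0\}\le2u^2.$$

*Proof.* The identity holds because the intervals partition $(0,1]$. For the inequality, suppose $u\ne0$ and let $w$ be the width of the interval containing $|u|$. Then $w\le|u|$. The bands with $\phi_q(u)>0$ have widths at most $w$, and these widths sum to at most $2w$. ∎

We divide time into epochs $(n,\min\{2n,T\}]$, for $n=2,4,8,\dots$ with $n<T$. The *window* of epoch $n$ is the set of rounds $S=(n/2,n]$. Its *anchor* is the least squares fit to the learner's own predictions on that window,
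$$m\in\arg\min_{f\in\mathcal F_J}\sum_{s\in S}(f(x_s)-\hat y_s)^2. \tag{7}$$

In every round $t$, after seeing $x_t$, the learner draws an independent uniform variable $U_t\in(0,1)$. After seeing the loss, it records $r_t=-\ell_t'(\hat y_t)/G$. Each epoch and band then define a game with one expert for each $f\in\mathcal F_J$:
$$h_f(i)=\phi_q\big(f(x_{n+i})-m(x_{n+i})\big),\qquad b_q(f)=\Big(\mathbf 1\big\{\phi_q(f(x_s)-m(x_s))>U_s\big\}\Big)_{s\in S}. \tag{8}$$
The reward in its $i$th round is $\varsigma_qr_{n+i}$.

**Lemma 8.** *For every $f\in\mathcal F_J$,*
$$\sum_qw_q^2|b_q(f)|\le8\sum_{s\in S}(f(x_s)-\hat y_s)^2.$$

*Proof.* Let $\|\cdot\|$ be the Euclidean norm over $S$. By Lemma 7, the left side is at most $2\|f-m\|^2$. By (7), $\|f-m\|\le\|f-\hat y\|+\|\hat y-m\|\le2\|f-\hat y\|$. ∎

Thus, a comparator with a large penalty in one epoch was far from the predictions in the preceding window. The curvature term in (5) from that window will cover the penalty.

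### 4.3 The main bound

Fix $\delta\in(0,1)$ and set
$$\kappa=8\rho^2,\qquad K=36\rho^2\ln\frac{\Gamma T}{\delta},\qquad\lambda=\frac{\alpha}{48G},\qquad M=\begin{cases}\lceil192\kappa\beta/\alpha\rceil&\text{under (S)},\\ \lceil4\kappa T\rceil&\text{under (N)}.\end{cases}$$
The next proposition, proved in Appendix B, is the only place where we use the randomness of the covariates.

**Proposition 9.** *Under (E) or (D), with probability at least $1-\delta/2$, the games (8) are $(\kappa,K)$-regular simultaneously for all epochs, all bands, and all choices of $m\in\mathcal F_J$.*

The learner predicts $1/2$ in rounds 1 and 2. In each epoch it runs the following procedure.

---

**procedure** Epoch$(n)$

1. Compute the anchor $m$ by (7).
2. In round $t$, for each band $q$, run CertifiedLeader$(t-n)$ in the game (8) with parameter $\lambda w_q$ in place of $\lambda$. Do this $M$ times, using fresh independent seeds, and let $\hat p_{q,t}$ be the average output.
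3. Predict $\hat y_t=m(x_t)+\sum_q\varsigma_qw_q\hat p_{q,t}$.

---

The prediction lies in $[0,1]$. Indeed, each $\phi_q$ is monotone, so by Lemma 7 the positive bands add at most $1-m(x_t)$ and the negative bands subtract at most $m(x_t)$.

Every maximization in the procedure is one oracle call on covariates already observed. The remaining work takes $\mathrm{poly}(T,M)$ arithmetic operations and evaluations of functions returned by the oracle. The following theorem is proved in Appendix C.

**Theorem 10.** *Assume (5), one of (E) and (D), and one of (S) and (N). The learner makes $O(M(J+1)\ln T)$ oracle calls per round. With probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le C\rho^6\,\frac{G^2}{\alpha}\,(J+1)\,\ln^2T\,\ln^2\frac{\Gamma T}{\delta},$$
*where $C$ is a universal constant.*

Since $\mathrm{Reg}_T\le GT$ always, taking $\delta=1/T$ gives a bound of the same order in expectation.

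## 5 Applications

We state the applications under (E). In particular, they hold for i.i.d. covariates from any unknown distribution.

### 5.1 Regression

For $y_t\in[0,1]$, the square loss $\ell_t(u)=(u-y_t)^2$ has $G=\alpha=\beta=2$, so $M$ is a universal constant under (S). Substituting (6) or $\Gamma=\#\mathcal F$ in Theorem 10 gives the following, which includes (1).

**Corollary 11.** *Suppose each label is chosen before the learner's coins in that round. For the square loss,*
$$\mathbb E\,\mathrm{Reg}_T\lesssim\begin{cases}d^2\ln^5T&\text{if }\mathcal F\text{ has pseudo-dimension }d,\\ \ln^2(T\,\#\mathcal F)\ln^3T&\text{if }\mathcal F\text{ is finite},\\ d^2\ln^4T&\text{if }\mathcal F\text{ is binary-valued with VC dimension }d.\end{cases}$$
*The learner makes $O(\ln^2T)$ oracle calls per round, and $O(\ln T)$ in the last case.*

For $1<p<2$, the loss $|u-y_t|^p$ satisfies (5) with $G=p$ and $\alpha=p(p-1)$. Case (N) gives the same regret bounds, multiplied by $1/(p-1)$, with $O(T\ln^2T)$ calls per round.

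### 5.2 Classification with abstention

Let $\mathcal F$ be binary-valued with VC dimension $d$, and let each $y_t\in\{0,1\}$ be chosen before the learner's coins in round $t$. A mistake costs $1$, and the learner may abstain at cost $1/2-\gamma$, where $0<\gamma\le1/2$. The comparator never abstains. Neu and Zhivotovskiy (2020) obtained fast rates in this model using exponential weights over a finite class.

**Corollary 12.** *With $O(\ln T)$ calls per round to a weighted empirical risk minimizer, a learner that may abstain attains expected regret $O(d^2\ln^4T/\gamma)$. Without abstention, it attains $O(d\sqrt T\ln^2T)$.*

*Proof.* Apply Theorem 10 to $\ell_t(u)=|u-y_t|-2\gamma u(1-u)$, for which $G=2$ and $\alpha=\beta=4\gamma$. This loss equals the zero-one loss when $u\in\{0,1\}$. Given $\hat y_t$, draw two independent Bernoulli$(\hat y_t)$ bits. Predict their common value if they agree, and abstain otherwise. The expected cost is $\ell_t(\hat y_t)$, which proves the first claim.

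Predicting a single Bernoulli$(\hat y_t)$ bit instead has expected cost at most $\ell_t(\hat y_t)+\gamma/2$. Take $\gamma=d\ln^2T/\sqrt T$. If this exceeds $1/2$, the second claim is trivial. ∎

The second bound matches that of Voitovych et al. (2026) for i.i.d. covariates. Here it holds for exchangeable covariates and for labels that depend on the future.

We finish with three questions that our analysis leaves open. The first is whether $d^2$ can be reduced to $d$, as is possible without computational constraints. The second is whether a least squares oracle alone suffices for real-valued classes, since our bands require the subgraph oracle. The third is whether the result extends to the logarithmic loss with probabilities near $0$ and $1$, where the gradients are unbounded.

# Appendix

## A Proof of Proposition 6

The game is fixed throughout. Since (4) involves only the means $\bar p_t$, we may use a single seed in all rounds. We first describe the intervals on which the procedure follows one leader, then bound the cost of each, and finally count them.

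For $L=1,2,4,\dots,n$, cut $\{1,\dots,\tau\}$ after every $a\in\{1,\dots,\tau-1\}$ with $a\equiv\omega\pmod L$. Call the resulting intervals the *cells of level $L$*. They have length at most $L$. There are at most two cells of level $n$, and each cell of level $L\ge2$ is a union of at most two cells of level $L/2$.

Say that a cell $(a,c]$ of level $L\ge2$ *fails* if (3) is false for this $a$ and $L$. Starting from level $n$, repeatedly replace each failing cell by its subcells at the next level. This produces a partition of $\{1,\dots,\tau\}$ into $N$ cells, with $p_t=\hat h_a(t)$ on each cell $(a,c]$ of the partition. Moreover,
$$N\le2+\#\{\text{failing cells of all levels}\}. \tag{9}$$

Write $\Phi_a=\max_hW_a(h)$, and consider a cell $(a,c]$ of the partition, of level $L$. We claim that
$$\Phi_c\le W_c(\hat h_a)+K=\Phi_a+\sum_{t=a+1}^cr_tp_t-\lambda\frac{c-a}{n}|\hat b_a|+K, \tag{10}$$
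$$\frac1n\sum_{i=a}^{c-1}|\hat b_i|\le\frac{c-a}n|\hat b_a|+K, \tag{11}$$
$$\frac1\kappa\sum_{t=a+1}^cp_t\le\frac{c-a}n|\hat b_a|+K. \tag{12}$$

Suppose $L\ge2$. Then (10) follows from Lemma 5. For $a\le i<c$, the same lemma and $W_i(\hat h_i)\ge W_i(\hat h_a)$ give $|\hat b_i-\hat b_a|\le Kn/(2\kappa L)$. Summing over at most $L$ values of $i$ proves (11).

Suppose $L=1$. Then (11) is trivial. Inequality (10) holds because a difference of scores changes by at most $1+\lambda k/n\le2\le K$ in one round.

In both cases, (12) follows from (2) applied to $\hat h_a$ and the zero expert.

Multiply (11) and (12) by $\lambda/2$, add them to (10), and sum over the partition. With $A=n^{-1}\sum_{a=0}^{\tau-1}|\hat b_a|$, we obtain
$$\Phi_\tau\le\Phi_0+\sum_tr_tp_t-\frac\lambda2A-\frac\lambda{2\kappa}\sum_tp_t+2KN. \tag{13}$$

To bound $\mathbb EN$, fix $a$ and apply Proposition 3 to the set of fingerprints, with
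$$\theta(b)=\max_{h:\,b(h)=b}\ \sum_{t\le a}r_th(t)-\lambda(1+a/n)|b|.$$
The resulting function $W(b)$ is the largest score $W_a(h)$ among experts with fingerprint $b$. Hence margin $\epsilon_L$ at its maximizer implies (3).

At each of the $\nu$ levels $L\ge2$, one cell has left endpoint $0$. A given $a\in\{1,\dots,\tau-1\}$ is a left endpoint at level $L$ with probability $1/L$, independently of $(g,\zeta)$. Since $\epsilon_L/L=4\kappa/n$, inequality (9) gives
$$\mathbb EN\le2+\nu+\frac{4\kappa\nu}n\sum_{a=1}^{\tau-1}\left(\frac{3\lambda}{\sigma^2}\mathbb E|\hat b_a|+\frac{2K}\lambda\right)\le3\nu+\frac{12\kappa\nu\lambda}{\sigma^2}\,\mathbb EA+\frac{8\kappa\nu K}\lambda.$$
Using $\sigma^2=48\kappa\nu K$ and $6\nu K\le3\kappa\nu K^2/\lambda$, we find
$$2K\,\mathbb EN\le\frac\lambda2\,\mathbb EA+\frac{19\kappa\nu K^2}\lambda.$$

Finally, Lemma 2 gives $\mathbb E\Phi_0\le\mathbb EZ\le24\kappa\nu K^2/\lambda$, while every $h$ satisfies
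$$\mathbb E\Phi_\tau\ge\mathbb EW_\tau(h)\ge\sum_tr_th(t)-3\lambda|b(h)|.$$
Taking expectations in (13), the terms in $\mathbb EA$ cancel and (4) follows. ∎

## B Proof of Proposition 9

In each game there are at most $\Gamma\le e^K-1$ fingerprints, and the expert $f=m$ has zero advice and zero fingerprint. It remains to prove (2).

Under (E), the sequence has the same law as an independent uniform permutation of itself. We condition on the unpermuted list and let $\mu$ be its empirical measure. The covariates are then sampled without replacement, and we identify functions that agree on the list. Thus, under either assumption, there are at most $\Gamma$ functions to consider.

Fix $f,f',m\in\mathcal F_J$ and a band $q$. Put
$$\chi=\phi_q(f-m),\qquad\chi'=\phi_q(f'-m),\qquad D=|\chi-\chi'|,\qquad\bar D=\int D\,d\mu,$$
and let
$$\xi_s=\big|\mathbf 1\{\chi(x_s)>U_s\}-\mathbf 1\{\chi'(x_s)>U_s\}\big|.$$
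For any interval $I$ of rounds and any window $S$, we claim that
$$\mathbb E\exp\Big(\sum_{t\in I}D(x_t)\Big)\le e^{2\rho\,\#I\,\bar D},\qquad\mathbb E\exp\Big(-\sum_{s\in S}\xi_s\Big)\le e^{-\#S\,\bar D/(2\rho)}. \tag{14}$$

Since $0\le D\le1$, we have $e^D\le1+2D$. Integrating $e^{-\xi_s}$ over $U_s$ gives $1-(1-e^{-1})D(x_s)\le1-D(x_s)/2$. Under (D), (14) now follows by successive conditioning, because $\bar D/\rho\le\int D\,d\mu_t\le\rho\bar D$. Under (E), it follows from Maclaurin's inequality: the expected product of $j$ entries sampled without replacement from a list of non-negative numbers is at most the $j$th power of the list's mean.

Let $z=4\ln(\Gamma T/\delta)$. By (14) and Markov's inequality, each of the bounds
$$\sum_{t\in I}D(x_t)\le2\rho\,\#I\,\bar D+z,\qquad\frac{\#S\,\bar D}{2\rho}\le\sum_{s\in S}\xi_s+z$$
fails with probability at most $e^{-z}$. There are at most $\Gamma^3$ triples of functions, at most $2T$ bands, and at most $T^2$ intervals and windows in total. All the bounds therefore hold outside an event of probability $2\Gamma^3T^3e^{-z}\le\delta/2$.

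When they hold, let $I$ lie in epoch $n$ and let $S$ be its window. Since $\#S=n/2$ and $\#I\le n$,
$$\sum_{t\in I}D(x_t)\le8\rho^2\frac{\#I}n\Big(\sum_{s\in S}\xi_s+z\Big)+z\le\kappa\frac{\#I}n|b_q(f)-b_q(f')|+9\rho^2z.$$
As $9\rho^2z=K$, this is (2). ∎

## C Proof of Theorem 10

Each run of CertifiedLeader makes at most $2(\log_2T+1)$ oracle calls. There are $2M(J+1)$ runs per round and one anchor computation per epoch. This proves the bound on the number of calls.

Dividing the losses by $G$, we may assume $G=1$. Then $\lambda=\alpha/48\le1$ and $r_t=-\ell_t'(\hat y_t)$. Let $\mathbb E_t$ denote expectation conditional on everything determined before the seeds of round $t$ are drawn. For $t\ge3$, define
$$\bar p_{q,t}=\mathbb E_t\hat p_{q,t},\qquad\bar y_t=\mathbb E_t\hat y_t,\qquad v_t=\sum_qw_q^2\bar p_{q,t},\qquad X_t=r_t(\bar y_t-\hat y_t).$$
Because the seeds are fresh, $\bar p_{q,t}$ is exactly the mean prediction in Proposition 6 for the realized game of band $q$.

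Work on the event of Proposition 9, and let $f\in\mathcal F_J$. By Lemma 7, in an epoch with anchor $m$,
$$f(x_t)-\bar y_t=\sum_q\varsigma_qw_q\Big(\phi_q\big(f(x_t)-m(x_t)\big)-\bar p_{q,t}\Big).$$
Apply Proposition 6 in band $q$ with parameter $\lambda w_q$, multiply by $w_q$, and sum over the bands. By Lemma 8, the epoch $n=2^\nu$ with window $S$ satisfies
$$\sum_{t\text{ in epoch }n}r_t(f(x_t)-\bar y_t)\le24\lambda\sum_{s\in S}(f(x_s)-\hat y_s)^2-\frac\lambda{2\kappa}\sum_{t\text{ in epoch }n}v_t+\frac{86(J+1)\kappa\nu K^2}\lambda. \tag{15}$$

On the other hand, (5) gives in every round
$$\ell_t(\hat y_t)-\ell_t(f(x_t))\le r_t(f(x_t)-\hat y_t)-\frac\alpha2(f(x_t)-\hat y_t)^2. \tag{16}$$
The windows are disjoint and $24\lambda=\alpha/2$. Hence the negative terms in (16) absorb the first term on the right of (15), summed over all epochs. The linear terms of rounds 1 and 2 contribute at most $2$, and rounding contributes at most $1$. Since $f$ was arbitrary and the values of $\nu$ sum to at most $\log_2^2T$,
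$$\mathrm{Reg}_T\le3+\frac{86(J+1)\kappa K^2\log_2^2T}{\lambda}+\sum_{t=3}^T\Big(X_t-\frac\lambda{2\kappa}v_t\Big). \tag{17}$$

It remains to bound the last sum. The seeds in round $t$ are independent and the outputs lie in $[0,1]$, so
$$\mathbb E_tX_t^2\le\mathbb E_t(\hat y_t-\bar y_t)^2\le v_t/M.$$
Also $|X_t|\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
$$\mathbb E_te^{\lambda X_t}\le\exp\big\{\lambda(\mathbb E_tX_t+\lambda v_t/M)\big\}.$$

Under (S), $X_t\le\ell_t'(\bar y_t)(\hat y_t-\bar y_t)+\beta(\hat y_t-\bar y_t)^2$, and the first term has conditional mean zero. Since $\lambda\le\alpha\le\beta$ and $M\ge4\kappa\beta/\lambda$,
$$\mathbb E_tX_t+\frac{\lambda v_t}M\le\frac{2\beta v_t}M\le\frac\lambda{2\kappa}v_t.$$

Under (N), $\mathbb E_tX_t\le\sqrt{v_t/M}\le\lambda v_t/(4\kappa)+\kappa/(\lambda M)$. Since $M\ge4\kappa T$,
$$\mathbb E_tX_t+\frac{\lambda v_t}M\le\frac\lambda{2\kappa}v_t+\frac1{\lambda T}.$$

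In both cases, $\mathbb E_t\exp\{\lambda(X_t-\lambda v_t/(2\kappa))\}\le e^{1/T}$. By successive conditioning and Markov's inequality, the last sum in (17) is at most $(1+\ln(2/\delta))/\lambda$ with probability at least $1-\delta/2$.

A union bound with the event of Proposition 9, followed by substituting $\kappa$, $K$ and $\lambda$ and restoring the scale $G$, proves the theorem. ∎
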